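\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ot}{\widetilde O}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\title{Approximate Universality of Optimal Hiding and the Failure\\
of Product Form in the Multi-Look Search Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-look search-cost game, $k$ balls are hidden in $n$ boxes with
known inspection costs, and an inspection recovers at most one ball.
Lidbetter and Lin conjectured that optimal hiding probabilities are
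proportional to a product of the costs on some set of placements. We show
that, when $n$ and $k$ may be large, optimal hiding can approximate an
arbitrary law. Given any distribution on $[0,\infty)$, we construct games in
which the rescaled number of balls in the most expensive box converges weakly
to it, under every choice of optimal Hider strategies. We deduce that the
conjecture is false and cannot be repaired by changing the weights or by
mixing boundedly many product forms. For every $K$ and $\delta>0$ there is a
game in which every optimal Hider strategy has total variation distance at
least $1-\delta$ from every mixture of $K$ restricted product-form
distributions, with arbitrary weights and supports. Both conclusions hold on
open sets of costs.
\end{abstract}

\section{Introduction}
An adversary who hides several objects must decide how many to put where
searching is most expensive. Putting many there raises the cost of retrieving
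them, but it also tells the searcher where to look. Suppose that each
inspection of a box returns one object if the box is nonempty, without
showing how many remain. We ask which hiding distributions can be optimal
against a searcher who minimizes the expected cost of recovering everything.

Lidbetter and Lin~\cite{LL} introduced this multi-look search-cost game and
found its solution for two boxes and for equal costs. In both cases the
Hider may choose a placement $x$ with probability proportional to
$\prod_i c_i^{x_i}$ on a suitable set of placements, where $c_i$ is the cost
of box $i$. Their numerical examples have the same form, and they conjectured
that it is always optimal~\cite[Section~2.3]{LL}. Kleiner~\cite{Kleiner}
recently confirmed the conjecture for two balls in three boxes, where three
nested supports cover all costs, and asked whether a similar description
persists in larger games.

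General accounts of search games and box searching are given in
\cite{AlpernGal,Review}. Product-form hiding is known to be optimal in two
neighbouring models: the game with at most one ball per
box~\cite{Lidbetter2013}, and the multi-look game in which only failed
inspections are charged~\cite[Theorem~9]{LL}. Algorithms for finite search
games, such as those of~\cite{HLP}, treat one instance at a time and do not
describe the range of possible solutions.

We prove that this range is very wide. For any positive probability vector
$(\mu_0,\dots,\mu_r)$ we construct a game and almost equally spaced integers
$j_0<\dots<j_r$ such that every optimal Hider strategy puts $j_i$ balls in
the most expensive box with probability close to $\mu_i$. The other balls are
spread almost uniformly over a group of identical boxes. For a suitable
$\mu$, every optimal strategy is nearly singular to all restricted
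product-form distributions. The numbers of boxes and balls in these games are
very large, and depend on $\mu$ and on the accuracy required.

The proof groups placements into \emph{slices} according to the number of
balls in the most expensive box. Emptying that box first gives an upper bound
for each slice. We show that small perturbations of these bounds can be
prescribed freely by tuning the costs of some cheap boxes. We use this to
make several intervals of slices slightly unattractive to the Hider. The
length of such an interval then determines, asymptotically, the ratio of the
optimal probabilities on its two sides.

\section{Model and reduction to savings}\label{sec:model}
The cost of the successful inspections is fixed by the placement. The
Searcher controls only which failed inspections she avoids, so we express
the payoff in those terms.

There are $n$ boxes with costs $c_i>0$, and $T$ denotes the sum of the costs.
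The Hider chooses a placement $x\in\mathbb Z_{\ge0}^n$ with
$|x|=\sum_i x_i=k$. An inspection of box $i$ costs $c_i$. It removes one ball
if any remains there, and otherwise fails. A box is \emph{cleared} once an
inspection of it has failed. The Searcher knows $k$, observes every outcome,
and minimizes the expected cost of finding all the balls; the Hider maximizes
it. It suffices to consider policies, possibly randomized, that never inspect
a cleared box and stop exactly when the $k$th ball is found. The game is then
finite, and we write $V$ for its value. To search boxes \emph{in order} means
to inspect each until it is cleared before moving to the next.

The \emph{saving} $S_Q(x)$ of a policy $Q$ is the expected total cost of the
boxes that are not cleared when the search stops. The expected search cost is
\begin{equation}\label{eq:cost}
C_Q(x)=c\cdot x+T-S_Q(x).
\end{equation}
For a measure $p$ on placements put $C_Q(p)=\sum_xp(x)C_Q(x)$, and define
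$S_Q(p)$ likewise. Let $w(x)=\prod_ic_i^{x_i}$, and let $e_i$ be the $i$th
unit vector.

A deterministic policy $Q$ can also be run on a placement $y$ of $k+1$ balls
until it has found $k$ of them. Let $F_Q(y)$ be the placement formed by those
$k$ balls. The following is a pointwise version of the equalizing lemmas
of~\cite{LL}.

\begin{lemma}[One extra ball]\label{lem:extra}
For every deterministic policy $Q$ and every placement $x$,
\[
w(x)S_Q(x)=\sum_{y:\,F_Q(y)=x}w(y).
\]
In particular, $\sum_xw(x)C_Q(x)$ is the same for all policies.
\end{lemma}
\begin{proof}
The runs on $x$ and on $x+e_i$ agree until box $i$ is inspected for the
$(x_i+1)$th time. Hence $F_Q(x+e_i)=x$ exactly when the run on $x$ does not
clear box $i$. Since $w(x+e_i)=c_iw(x)$, the identity follows. Summing it over
$x$ gives $\sum_yw(y)$, which does not depend on $Q$.
\end{proof}

The \emph{urn rule} on a group of boxes inspects an uncleared box of the group
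with probability proportional to one plus the number of balls already found
in that box. It does not use the number of balls in the group. For a group of
$N\ge2$ boxes put
\[
W_m=\binom{N+m-1}{m},\qquad
s(m)=\frac{W_{m+1}}{W_m}=\frac{N+m}{m+1}=1+\frac{N-1}{m+1}.
\]
Thus $W_m$ counts the placements of $m$ balls in the group.

\begin{lemma}[The urn rule]\label{lem:urn}
Apply the urn rule to a group holding $m$ balls, with $x_i$ of them in box
$i$. When all $m$ have been found, box $i$ is uncleared with probability
$(x_i+1)/(m+1)$. For $N$ boxes of cost $1$, the saving is therefore $s(m)$
against every placement.
\end{lemma}
\begin{proof}
We use the continuous-time embedding of an urn~\cite{AK}. Give each box an
independent clock whose successive waiting times are exponential with rates
$1,2,3,\dots$, and inspect an uncleared box whenever its clock rings. This
realizes the urn rule. The $t$th ring has the law of the maximum of $t$
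independent standard exponentials~\cite{Renyi}. Box $i$ stays uncleared
exactly when its $(x_i+1)$th ring comes after the $x_l$th ring of every other
box $l$. This is the probability that the largest of $m+1$ independent
exponentials is among a given $x_i+1$ of them.
\end{proof}

This agrees with the equal-cost value in~\cite[Theorem~2]{LL}. We also need to
know that the Searcher can exploit any departure from uniform hiding. Write
$|p|$ for the total mass of a measure $p$.

\begin{lemma}[Stability for equal costs]\label{lem:stable}
Let $p$ be a nonnegative measure on the placements of $m\ge1$ balls in $N$
boxes of cost $1$, and let $U$ be the uniform distribution. Some policy $Q$
satisfies
\[
S_Q(p)\ge s(m)|p|+\frac{\bigl\|p-|p|U\bigr\|_1}{3(N+m)^5}.
\]
\end{lemma}
\begin{proof}
Put $M=N+m$. Fix $z$ with $|z|=m-1$ and two boxes $i,l$. Consider the state in
which the balls found form $z$ and only $i,l$ are uncleared. The placements
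consistent with it are $z+e_i$ and $z+e_l$, and the urn rule reaches it with
the same probability under both. It does so if, by time $\log M$, clocks $i$
and $l$ have rung exactly $z_i$ and $z_l$ times and every other clock $v$ has
rung more than $z_v$ times. This event has probability
$M^{-2}(1-1/M)^{M-3}\ge1/(3M^2)$.

In that state the urn rule chooses each of $i,l$ with probability at least
$1/M$. Let $Q$ instead choose the box indicated by the larger of $p(z+e_i)$
and $p(z+e_l)$. A run meets at most one such state. Thus $Q$ increases the
saving by at least $D/(3M^3)$, where $D$ is the sum of $|p(x)-p(x')|$ over
unordered pairs that differ by moving one ball.

Encode placements as words of $m$ stars and $N-1$ bars. An adjacent
transposition of positions moves at most one ball, so it changes $p$ by at
most $2D$ in $\ell^1$. Every permutation is a product of at most $M^2/2$ such
transpositions. Averaging over all permutations gives
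$\|p-|p|U\|_1\le M^2D$.
\end{proof}

\section{Prescribed occupancy laws and the family of games}\label{sec:main}
Our games have a unique most expensive box, called the \emph{top box} and
numbered $0$, and $N$ \emph{unit boxes} of cost $1$. Let $U_j$ be the uniform
distribution on placements with $j$ balls in the top box and the other $k-j$
in the unit boxes. Total variation distance is
$\dTV(p,p')=\frac12\|p-p'\|_1$.

\begin{theorem}[Approximate universality]\label{thm:main}
Let $r\ge1$, let $(\mu_0,\dots,\mu_r)$ be a probability vector with positive
entries, and let $\delta>0$. There are a multi-look search-cost game and
integers $0=j_0<j_1<\dots<j_r<k$, with $|j_i/j_1-i|<\delta$, such that every
optimal Hider strategy $p$ satisfies
\[
\boxed{\dTV\Bigl(p,\ \sum_{i=0}^r\mu_iU_{j_i}\Bigr)<\delta.}
\]
The conclusion holds, with the same $U_{j_i}$, for all cost vectors in a
neighbourhood of the one constructed.
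\end{theorem}

Every law on $[0,\infty)$ is a weak limit of positive probability vectors on
finite grids starting at $0$. It is therefore a weak limit of rescaled top-box
counts under optimal play.

A \emph{restricted product-form distribution} is one that is proportional to
$\prod_ia_i^{x_i}$ on a nonempty set $Y$ of placements and vanishes elsewhere.
We allow arbitrary weights $a_i>0$. The conjecture of~\cite{LL} concerns
$a_i=c_i$.

\begin{theorem}[Failure of product form]\label{thm:product}
For every integer $K\ge1$ and every $\delta>0$ there are $n$, $k$ and a
nonempty open set of cost vectors with the following property. Every optimal
Hider strategy has total variation distance at least $1-\delta$ from every
mixture of $K$ restricted product-form distributions. The components of the
mixture may have different weights and different supports.
\end{theorem}

\begin{remark}[Integer costs]
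Multiplying all costs by a constant does not change the optimal strategies.
The costs in Theorem~\ref{thm:product} can therefore be taken to be distinct
positive integers.
\end{remark}

We now fix $\mu$ and describe the games. They depend on an integer $h$, which
is always assumed sufficiently large, and $o(1)$ refers to $h\to\infty$. Put
\begin{gather*}
R=\lceil h^{7/4}\rceil,\qquad \beta=\exp(-h^{1/4}),\qquad d=\beta^2,\\
k=\Bigl\lceil\frac{2h^h}{\beta d^{h-1}}\Bigr\rceil,\qquad
N=1+\bigl\lfloor(k+1)\bigl(h-1-(1+R/h)\beta\bigr)\bigr\rfloor.
\end{gather*}
The $n=N+R+2$ boxes are listed in Table~\ref{tab:boxes}. The numbers $\gamma$
and $b_1,\dots,b_R$ will be chosen in Section~\ref{sec:tuning}.

\begin{table}[!htb]
\centering
\caption{The four kinds of boxes.}\label{tab:boxes}
\begin{tabular}{@{}lcl@{}}
\toprule
Kind & Number & Cost\\
\midrule
Top box & $1$ & $c_0=1+\gamma$, with $\gamma\sim h/k$\\
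Unit boxes & $N$ & $1$\\
Tuning boxes & $R$ & $b_1,\dots,b_R$, with $|b_i-\beta|\le\beta^{3/2}$\\
Last box & $1$ & $b_{R+1}=d$\\
\bottomrule
\end{tabular}
\end{table}

The tuning boxes and the last box are called \emph{cheap}, and
$B=b_1+\dots+b_{R+1}$ is their total cost. The unit and cheap boxes together
form the \emph{tail}. From now on $W_m$ and $s(m)$ refer to the unit boxes.
Note that
\begin{equation}\label{eq:size}
s(k)=h-(1+R/h)\beta+O(1/k),\qquad \log k,\ \log n=O(h^{5/4}).
\end{equation}
We write $\Ot(x)$ for a quantity of absolute value at most $h^Cx$, with $C$ an
absolute constant. In particular $B=\Ot(\beta)$, and $\Ot(\sqrt\beta)$ tends
to zero faster than any power of $1/h$. All estimates are uniform over the
costs $b_i$ allowed in the table.

\section{Upper bound for the tail}\label{sec:tail}
Once the top box is cleared, the Searcher knows the number $m$ of balls in the
tail. This section bounds her remaining cost by a function of $m$ that has
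one adjustable kink for each tuning box.

The \emph{pattern} of a placement is the vector
$z\in\mathbb Z_{\ge0}^{R+1}$ of its cheap-box counts. Put
$w(z)=\prod_ib_i^{z_i}$, $\ell(z)=|z|-b\cdot z$ and $T'=N+B$. By
\eqref{eq:cost}, the cost of a tail search with saving $S$ is
\begin{equation}\label{eq:tailcost}
m+T'-\ell(z)-S.
\end{equation}
The \emph{standard policy} applies the urn rule to the unit boxes until they
are all cleared, does the same for the tuning boxes, and then inspects the
last box. By Lemma~\ref{lem:urn}, its saving on the cheap boxes is
\[
\pi(z)=
\begin{cases}
d,&z_{R+1}>0,\\[2pt]
d+\sum_{i\le R}b_i(z_i+1)/(|z|+1),&z_{R+1}=0.
\end{cases}
\]
Its saving on the unit boxes is $s(m)$ if $z=0$, and zero otherwise. Let
$\tau(z)=\ell(z)+\pi(z)$.

Let $Z_*$ consist of the patterns with $|z|\le h-1$ and those with $|z|=h$
and $z_{R+1}\le h-2$. Then
\begin{equation}\label{eq:core}
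\tau(z)\le h-\tfrac32\beta\qquad(z\in Z_*).
\end{equation}
This is immediate if $|z|<h$. If $|z|=h$ and $z_{R+1}>0$, it holds because at
least two balls lie in tuning boxes. If $|z|=h$ and $z_{R+1}=0$, it holds
because $b\cdot z\sim h\beta$ while $\pi(z)=O(\beta R/h)=o(h\beta)$. The other
patterns of size $h$ are
\[
z^i=e_i+(h-1)e_{R+1},\qquad
\tau_i:=\tau(z^i)=h-b_i-(h-2)d\qquad(1\le i\le R+1).
\]
Define the following rational functions of $m$:
\begin{align*}
\omega_t(m)&=\frac{W_{m-t}}{W_m}=\prod_{l=0}^{t-1}\frac{m-l}{N-1+m-l},&
A(m)&=\sum_{z\in Z_*}w(z)\omega_{|z|}(m),\\
\rho(m)&=\frac{s(m)+\sum_{z\in Z_*}w(z)\omega_{|z|}(m)\tau(z)}{A(m)},&
\kappa_i(m)&=\frac{b_id^{h-1}\omega_h(m)}{A(m)}.
\end{align*}
Call an integer $m\in[0,k]$ \emph{regular} if $s(m)\le h+\frac12$. For regular
$m$, let $\sigma(m)$ be the unique solution of
\begin{equation}\label{eq:sigma}
\sigma+\sum_{i=1}^{R+1}\kappa_i(m)(\sigma-\tau_i)_+=\rho(m),
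\end{equation}
and put $Z(m)=Z_*\cup\{z^i:\tau_i<\sigma(m)\}$. For the other $m$, put
$\sigma(m)=s(m)$.

Let $m$ be regular. Multiplying \eqref{eq:sigma} by $A(m)W_m$ gives
\begin{equation}\label{eq:balance}
\sum_{z\in Z(m)}w(z)W_{m-|z|}\bigl(\sigma(m)-\tau(z)\bigr)=W_ms(m).
\end{equation}
We have $\tau(0)=B$ and $\tau(e_i)=1+\Ot(\beta)$. Patterns of size at least
two contribute $\Ot(\beta^2)$ to the sums defining $A$ and $\rho$, and
$\kappa_i(m)=\Ot(\beta^2)$. Hence
\begin{equation}\label{eq:expand}
\rho(m),\ \sigma(m)=s(m)+\frac{B}{s(m)}+\Ot(\beta^2),
\qquad h-\tfrac54\beta\le\sigma(m)\le h+\tfrac23,
\end{equation}
where the lower bound uses $s(m)\ge s(k)$ and \eqref{eq:size}.

\begin{lemma}[Searcher policy for the tail]\label{lem:tail}
Let $0\le m\le k$.
\begin{enumerate}[label=(\alph*)]
\item If $m$ is regular, the standard policy has expected cost
$m+T'-\sigma(m)$ against the distribution proportional to $w$ on the tail
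placements with pattern in $Z(m)$.
\item Some policy has expected cost at most $m+T'-\sigma(m)$ against every
tail placement of $m$ balls. If $m$ is regular, it follows the standard
policy with probability at least $1/(2h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:tailcost} and \eqref{eq:balance}. If $m$ is
not regular, search the cheap boxes first and then use the urn rule. The
saving is at least $s(m-|z|)\ge s(m)$, which proves (b) in this case.

Now let $m$ be regular, and write $\sigma=\sigma(m)$ and $Z=Z(m)$. We suspend
the search of the unit boxes at a random threshold, adapting a device from
the regret game of~\cite[Section~3.1]{LL}. Let $\mathcal A$ be the set of
functions $a:Z\to[0,1]$ with
\[
a(0)=1,\qquad \bigl|a(z)-(1-|z|/\sigma)\bigr|\le B .
\]
This set is compact and convex, and it is nonempty by \eqref{eq:expand}. For
$a\in\mathcal A$, draw $\zeta$ uniformly from $(0,1)$. Let
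$I=\{z\in Z:a(z)>\zeta\}$, and let $t$ be the largest size of a pattern in
$I$. Since $1/\sigma>2B$, the set $I$ contains every pattern of size less
than $t$. Search as follows, stopping whenever $m$ balls have been found.
\begin{enumerate}
\item Apply the urn rule to the unit boxes until $m-t$ balls are found. If
they are all cleared first, continue with the standard policy and omit the
remaining steps.
\item If $t\ge1$, search the cheap boxes in order until $t-1$ balls have been
found in them or they are all cleared. In the former case let $z'$ be the
pattern found. Inspect once, in increasing order of $i$, each uncleared cheap
box $i$ with $z'+e_i\in I$.
\item Resume the urn rule on the unit boxes. If they are all cleared, finish
the cheap boxes in order.
\end{enumerate}
If the true pattern $z$ lies in $I$, all cheap balls are found before step~3,
so the urn rule stops at the last unit ball. If $z\notin I$, all unit boxes
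are cleared. For $z\in Z$ the saving is therefore
\[
a(z)s(m-|z|)+\pi_a(z),
\]
where the cheap saving $\pi_a(z)\in[0,B]$ depends on the placement only
through $z$ and is continuous in $a$.

For $|z|>t$ the search coincides with the standard one. For $z=z^i$ it always
clears the tuning boxes and never clears the last box, so
$\pi_a(z^i)=\pi(z^i)$. Moreover $\Pr(t=h)\le(\sigma-h)_++B$, which gives
\begin{equation}\label{eq:topsize}
\pi_a(z)\le\pi(z)+B(\sigma-h)_++B^2\qquad(|z|=h).
\end{equation}

Define $a'(0)=1$ and
\[
a'(z)=\frac{\sigma-\ell(z)-\pi_a(z)}{s(m-|z|)}\qquad(0\ne z\in Z).
\]
The numerator is within $B$ of $\sigma-|z|$, because
$b\cdot z\le2h\beta\le B$. The denominator is within $B$ of $\sigma$ by
\eqref{eq:expand}. Thus $|a'(z)-(1-|z|/\sigma)|\le B$. To see that
$a'\in\mathcal A$, it remains to check that $a'(z)\ge0$ when $|z|=h$. For
$z^i\in Z$ the numerator is $\sigma-\tau_i>0$. For $z\in Z_*$,
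\eqref{eq:core} and \eqref{eq:expand} give
$\sigma-\tau(z)\ge(\sigma-h)_++\beta/4$, so the numerator is positive by
\eqref{eq:topsize}.

By Brouwer's theorem we may choose $a=a'$. The cost is then exactly
$m+T'-\sigma$ at every nonzero pattern in $Z$. At patterns outside $Z$ it
equals the cost $m+T'-\tau(z)$ of the standard policy. There
$\tau(z)\ge\sigma$: by the definition of $Z$ if $|z|=h$, and because
$\ell(z)\ge(h+1)(1-2\beta)$ if $|z|>h$.

Since the two policies have equal costs outside $Z$, Lemma~\ref{lem:extra}
shows that their $w$-weighted average costs over patterns in $Z$ are equal.
By (a), that average is $m+T'-\sigma$. The common cost at the placements with
$z=0$ must therefore also be $m+T'-\sigma$. Finally, $t=0$ gives the standard
policy, and $\Pr(t=0)\ge1/\sigma-B\ge1/(2h)$.
\end{proof}

\section{Prescribing the bounds on the slices}\label{sec:tuning}
\emph{Slice $j$} is the set of placements with $j$ balls in the top box. Write
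$\rho_j=\rho(k-j)$, $\sigma_j=\sigma(k-j)$, $Z_j=Z(k-j)$ and
$\kappa_{ij}=\kappa_i(k-j)$. The function $\rho_j$ is slightly convex in $j$,
whereas each kink in \eqref{eq:sigma} bends $\sigma_j$ the other way. We chose
$k$ so that one kink per slice cancels the convexity. Small shifts of the
kinks then give any sufficiently small deviation from a straight line.

\begin{proposition}[Tuning]\label{prop:tuning}
Given $\xi_1,\dots,\xi_R\in[0,k^{-3}]$, the costs in Table~\ref{tab:boxes} can
be chosen so that $Z_0\subset Z_1\subset\dots\subset Z_R$ and
\[
\sigma_j-\sigma_0-\gamma j\ 
\begin{cases}
=\xi_j,&1\le j\le R,\\
\ge k^{-3},&R<j\le k.
\end{cases}
\]
\end{proposition}
\begin{proof}
\emph{Estimates.} On the complex disc $|m-k|\le k/2$ we have
$|\omega_t(m)|\le1$ for $t\le h$, and $|s(m)|=O(h)$. Hence
$A(m)=1+\Ot(\beta)$ and $\rho(m)-s(m)=\Ot(\beta)$ there. By Cauchy's
estimates, the first two derivatives of $\rho-s$ on $[3k/4,k]$ are
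$\Ot(\beta/k)$ and $\Ot(\beta/k^2)$. Also
\begin{equation}\label{eq:s}
s(k-j)=s(k)+\gamma_*j+\frac{\gamma_*j^2}{k+1-j},
\qquad \gamma_*=\frac{N-1}{(k+1)^2}\sim\frac hk .
\end{equation}
Let $\rho'_0$ be the derivative of $\rho_j$ with respect to $j$ at $0$. It
follows that $\rho_0'=(1+\Ot(\beta))\gamma_*$ and, for $i,j\le R$,
\begin{equation}\label{eq:curv}
\rho_j-\rho_0-\rho_0'j=(1+\Ot(\beta))\frac{\rho_0'j^2}{k},
\qquad
\kappa_{ij}=(1+\Ot(\sqrt\beta))\frac2k .
\end{equation}
The second estimate uses $\omega_h(k-j)=(1+\Ot(\beta))h^{-h}$ and the
definition of $k$. For all $j\le k/4$ and $i\le R+1$, the first estimate
remains valid as a lower bound. The second remains valid as an upper bound,
because $\omega_h$ is increasing.

\emph{Choice of costs.} Consider the compact convex set of parameters
\[
|u|\le\tfrac12\beta^{3/2},\qquad
\tfrac12\gamma_*\le\gamma\le2\gamma_*,\qquad
v\in[\tfrac14,\tfrac34]^R,
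\]
and put $b_i=\beta+u-\gamma(i-v_i)$. Then $|b_i-\beta|\le\beta^{3/2}$, and
\[
\tau_i=\tau_0+\gamma(i-v_i)\quad(1\le i\le R),
\qquad\text{where }\tau_0:=h-\beta-u-(h-2)d.
\]
Compute $\rho$ and $\kappa$ from these costs, and define new parameters by
\[
\hat u=u-\frac{\rho_0-\tau_0}{1+R/h},\qquad \hat\gamma=\rho_0',
\]
and by the triangular system
\begin{equation}\label{eq:system}
\rho_j-\rho_0-\rho_0'j-\xi_j
=\sum_{i=1}^j\kappa_{ij}\bigl(\rho_0'(j-i+\hat v_i)+\xi_j\bigr)
\qquad(1\le j\le R).
\end{equation}
By \eqref{eq:size} and \eqref{eq:expand},
$\rho_0=h-\beta+Ru/h+\Ot(\beta^2)$, so $\hat u=\Ot(\beta^2)$. Divide
\eqref{eq:system} by $2\rho_0'/k$, and use \eqref{eq:curv} together with
$\sum_{i\le j}(j-i+\frac12)=j^2/2$. The result is
\[
\sum_{i=1}^j\bigl(1+\Ot(\sqrt\beta)\bigr)\bigl(\hat v_i-\tfrac12\bigr)
=\Ot(\sqrt\beta)\qquad(1\le j\le R).
\]
The lower triangular matrix of ones has an inverse of $\ell^\infty$ operator
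norm at most $2$, and the perturbation has norm $\Ot(\sqrt\beta)$. Thus
$\hat v_i=\frac12+\Ot(\sqrt\beta)$. The map
$(u,\gamma,v)\mapsto(\hat u,\hat\gamma,\hat v)$ is therefore a continuous map
of the parameter set into itself. Take a fixed point. It has
$\rho_0=\tau_0$ and $\gamma=\rho_0'$.

\emph{Slices $j\le R$.} Put $\xi_0=0$ and $\sigma=\rho_0+\gamma j+\xi_j$. For
$i\le R$, the difference $\sigma-\tau_i=\gamma(j-i+v_i)+\xi_j$ is positive if
$i\le j$ and negative otherwise. Also
$\tau_{R+1}\ge\rho_0+\beta/2>\sigma$. By \eqref{eq:system}, $\sigma$ solves
\eqref{eq:sigma}. Hence $\sigma_j=\sigma$ and
$Z_j=Z_*\cup\{z^1,\dots,z^j\}$.

\emph{Slices $j>R$.} Suppose first that $k-j$ is regular, so that $j\le k/4$
by \eqref{eq:s}. Put $\sigma=\rho_0+\gamma j+k^{-3}$. Then
\begin{align*}
\sum_{i\le R}(\sigma-\tau_i)
 &=\frac\gamma2\bigl(j^2-(j-R)^2+\Ot(\sqrt\beta)\bigr),\\
(\sigma-\tau_{R+1})_+&\le(\gamma j-\beta/3)_+\le3\gamma^2j^2/\beta
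 =\gamma j^2\,\Ot(\beta).
\end{align*}
Since $(j-R)^2\ge j^2/(R+1)^2$, the one-sided forms of \eqref{eq:curv} give
\[
\sum_{i\le R+1}\kappa_{ij}(\sigma-\tau_i)_+
\le\frac{\gamma j^2}{k}\Bigl(1-\frac1{(R+1)^2}+\Ot(\sqrt\beta)\Bigr)
\le\rho_j-\sigma .
\]
The left side of \eqref{eq:sigma} is increasing, so $\sigma_j\ge\sigma$.

If $k-j$ is not regular, \eqref{eq:s} gives $j\ge k/(2h)$ and then
$\sigma_j\ge s(k)+\gamma_*j+1/(5h)$. This suffices, because
$\sigma_0+\gamma j=s(k)+\gamma_*j+\Ot(\beta)$.
\end{proof}

Extend the notation by $\xi_j=\sigma_j-\sigma_0-\gamma j$ for all
$0\le j\le k$, and put $\overline V=k+T-\sigma_0$. Let $Q^*$ clear the top box
and then use the policy of Lemma~\ref{lem:tail}(b). For $x$ in slice $j$,
\begin{equation}\label{eq:slice}
C_{Q^*}(x)\le c_0(j+1)+(k-j)+T'-\sigma_j=\overline V-\xi_j .
\end{equation}
Let $Q^0$ clear the top box and then use the standard policy. For $j\le R$,
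Lemma~\ref{lem:tail}(a) shows that $Q^0$ has $w$-weighted average cost exactly
$\overline V-\xi_j$ over the placements of slice $j$ with pattern in $Z_j$.

\section{Hider lower bound}\label{sec:lower}
We now use the tuning to encode $\mu$. Put
\[
\theta=\log h+\log\log h,\qquad \lambda=\theta h^{3/2},\qquad
\eps=e^{-\lambda},\qquad \eta=h^{-1/8}.
\]
Consider $\theta^g/(g!\,h)$ for even $g$ between $\theta$ and
$\theta+\theta^{2/3}$. By Stirling's formula its first value tends to infinity
and its last value tends to zero. It decreases in $g$, with consecutive ratios
$\theta^2/((g+1)(g+2))$ tending to $1$ uniformly. For $1\le i\le r$ we can
therefore choose an even $g_i\sim\log h$ such that, with $L_i=5g_i/2+1$,
\begin{equation}\label{eq:ratio}
\frac{(\lambda h)^{g_i}}{g_i!\,h^{L_i}}=\frac{\theta^{g_i}}{g_i!\,h}
\longrightarrow\frac{\mu_i}{\mu_{i-1}} .
\end{equation}
Let $j_i=L_1+\dots+L_i$, so that $j_i/j_1\to i$. The \emph{$i$th gap} consists
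of the slices $j_i-g_i,\dots,j_i-1$. A slice is \emph{allowed} if it lies in
no gap and its index is at most $R$. Apply Proposition~\ref{prop:tuning} with
\[
\xi_j=k^{-3}\ \text{ in the gaps},\qquad
\xi_j=\eps\ \text{ on the allowed slices }j\ge1 .
\]
This is permitted, since $\eps=o(k^{-3})$ by \eqref{eq:size}. The game is now
fixed.

Slice $0$ is slightly better for the Hider than any other. He must
nevertheless use other slices, or the Searcher would ignore the top box. The
next lemma shows that he can put probability about $\mu_0$ on slice $0$ while
keeping $Q^0$ almost a best response.

\begin{lemma}[Lower bound on the value]\label{lem:lower}
$V\ge\overline V-(1-\mu_0+o(1))\eps$.
\end{lemma}
\begin{proof}
Let $\alpha=\lceil(1+\eta)\lambda h\rceil$ and
\[
\Gamma_i=\binom{\alpha+R+g_i-1}{g_i}=(1+o(1))\frac{(\lambda h)^{g_i}}{g_i!}.
\]
For an allowed slice $j$, put $\varphi_j=\varphi_0\prod_{i\ge1:\,j_i\le j}\Gamma_i$.
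Let $f(x)=\varphi_j$ if $x$ lies in an allowed slice $j$ and has pattern in
$Z_j$, and let $f(x)=0$ otherwise. Choose $\varphi_0$ so that $p=fw$ is a
probability distribution. An allowed slice has mass
\[
p_j=(1+\Ot(\beta))\varphi_jW_kh^{-j}.
\]
By \eqref{eq:ratio}, $p_{j_i}\to\mu_i$ for each $i$. Also
$p_R\le2h^{-(R-j_r)}=o(\eps)$. Since
$C_{Q^0}(p)=\overline V-(1-p_0)\eps$, it remains to show that no deterministic
policy $Q$ saves more than $Q^0$ against $p$, apart from $o(\eps)$.

For a placement $y$ of $k+1$ balls, let $\bar f(y)$ be the maximum of
$f(y-e_l)$ over its nonempty tail boxes $l$, or zero if there are none. Every
realization of $Q^0$ satisfies $f(F_{Q^0}(y))=\bar f(y)$. Both sides vanish
unless $y_0$ is allowed and the pattern $z$ of $y$ has $|z|\le h+1$, so assume
this. The ball left by $Q^0$ is in the last box if $z_{R+1}>0$, and is in a
cheap box whenever $z\ne0$. The pattern found therefore lies in $Z_*$ unless
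$z=z^i+e_{R+1}$ for some $i$. In that case it is $z^i$, and the only other
possibility is $z^{R+1}$, which lies in none of $Z_0,\dots,Z_R$. This proves
the claim. Lemma~\ref{lem:extra} now gives
\begin{equation}\label{eq:gain}
S_Q(p)-S_{Q^0}(p)\le
\sum_{y:\,F_Q(y)=y-e_0}w(y)\bigl(f(y-e_0)-\bar f(y)\bigr).
\end{equation}

Suppose that $f(y-e_0)>0$, with $y-e_0$ in slice $j$. If slice $j+1$ is
allowed, removing a unit ball from $y$ shows that
$\bar f(y)=\varphi_{j+1}=\varphi_j$, because $Z_j\subset Z_{j+1}$. Positive
terms in \eqref{eq:gain} therefore arise only when $j=R$ or when $j$
immediately precedes a gap. Those with $j=R$ sum to at most $c_0p_R=o(\eps)$.

Fix a gap, and write $J=j_i$ and $g=g_i$. Let $y$ give a positive term with
$y_0=J-g$. The run on $y$ finds all its tail balls. Move the last $g$ of them
to be found into the top box, and call the result $y^-$. The runs on $y$ and
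$y^-$ agree up to the moment when the last tail ball of $y^-$ is found.
Consequently $F_Q(y^-)=y^--e_0$, and the $g$ moved balls came from boxes that
are uncleared at that moment. Also $w(y)\le w(y^-)$.

Now $y^--e_0$ lies in the gap. The pattern of $y^-$ lies in $Z_J$, since it
either equals the pattern of $y$ or has size less than $h$. Hence $y^-$
contributes to \eqref{eq:gain} the negative term
\[
-\varphi_Jw(y^-)=-\Gamma_i\,\varphi_{J-g-1}\,w(y^-).
\]
Call $y^-$ \emph{exceptional} if at least $\alpha$ unit boxes are uncleared
when its last tail ball is found. If $y^-$ is not exceptional, at most
$\alpha+R$ tail boxes are then uncleared. It therefore arises from at most
$\Gamma_i$ placements $y$, and its negative term cancels their positive terms.
An exceptional $y^-$ arises from at most $n^g$ placements $y$, whose terms sum
to at most $n^g\varphi_Jw(y^-)$.

We count the exceptional $y^-$ with a given pattern $z$. Each has
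$t=k+1-J-|z|$ unit balls. Record the outcomes of the unit-box inspections
until the last unit ball is found. This word has $t$ successes and at most
$N-\alpha$ failures, and it ends in a success. It determines $y^-$, because
$Q$ is deterministic. The number of such words is
\[
\binom{t+N-\alpha}{t}=W_t\prod_{l=N-\alpha+1}^{N-1}\frac{l}{t+l}
\le W_t\Bigl(1-\frac1{s(t-1)}\Bigr)^{\alpha-1}
\le(h+1)W_{t-1}\,\eps\,e^{-\eta\lambda/2},
\]
where we used $s(t-1)\le h+1$. Summing over $z\in Z_J$, the gap contributes at
most
\[
n^g(h+1)\,p_J\,\eps\,e^{-\eta\lambda/2}.
\]
This is $o(\eps)$, since $g\log n=O(h^{5/4}\log h)$ and
$\eta\lambda\ge h^{11/8}$.
\end{proof}

\section{Upper bounds against nearly optimal hiding}\label{sec:upper}
We next show that the Hider has essentially no other way to achieve this
guarantee. Throughout this section, $p$ is any Hider strategy that guarantees
at least $V-\eps/h$, and all estimates are uniform in $p$. Let $p_j$ be the
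mass of slice $j$, and let $q_j$ be the part of that mass with no ball in a
cheap box. Put
\[
\tilde p=\sum_{j\text{ allowed}}q_jU_j .
\]
A quantity is \emph{negligible} if it is at most $\eps\exp(O(h^{5/4}))$. By
\eqref{eq:size}, it stays negligible when multiplied by a fixed polynomial in
$n$ and $k$, and hence by any search cost.

\begin{lemma}[Uniformity within slices]\label{lem:uniform}
No policy improves on $Q^0$ against $p$ by more than a negligible amount. The
restriction of $p$ to placements with no cheap ball is at negligible $\ell^1$
distance from $\tilde p$. Moreover $q_0\ge\mu_0-o(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lower}, $p$ guarantees
$\overline V-(1-\mu_0+o(1))\eps\ge\overline V-\eps$. Comparing with
\eqref{eq:slice} gives
\[
\sum_jp_j\xi_j\le(1-\mu_0+o(1))\eps .
\]
Since $\xi_j\ge\eps$ for all $j\ge1$, we get $p_0\ge\mu_0-o(1)$. The slices
that are not allowed have total mass at most $k^3\eps$, which is negligible.

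On slices $j\le R$, Lemma~\ref{lem:tail}(b) writes $Q^*$ as a mixture of $Q^0$,
with weight $1/(2h)$, and another policy. That policy costs at least
$\overline V-\eps$ against $p$, while $C_{Q^*}(p)\le\overline V$. Thus
$C_{Q^0}(p)$ exceeds $\overline V$ by at most a negligible amount. This proves
the first assertion.

For each allowed $j$, modify $Q^0$ as follows. After finding exactly $j$ top
balls, replace the urn rule on the unit boxes by the policy of
Lemma~\ref{lem:stable} for the part of slice $j$ with no cheap ball. On
placements with a cheap ball all unit boxes are still cleared, so the cost
there is unchanged. The improvement must be negligible, which proves the
second assertion.

Finally, modify $Q^0$ by searching the cheap boxes before the unit boxes. This
loses at most $B$ on the cheap boxes. Whenever there is a cheap ball, it gains
at least $1$ on the unit boxes. The probability of a cheap ball is therefore
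$o(1)$, and $q_0\ge\mu_0-o(1)$.
\end{proof}

\begin{lemma}[Probability across a gap]\label{lem:across}
For $1\le i\le r$,
\[
q_{j_i}\ge\frac{\mu_i}{\mu_{i-1}}\,q_{j_{i-1}}-o(1).
\]
\end{lemma}
\begin{proof}
Every policy in this proof reaches the cheap boxes only after clearing all
the others, and then treats them as $Q^0$ does. All such policies have the same
cost on placements with a cheap ball. By Lemma~\ref{lem:uniform}, none of them
improves on $Q^0$ against $\tilde p$ by more than a negligible amount.

Call the last $\alpha'=\lfloor(1-\eta)\lambda h\rfloor$ unit boxes the
\emph{reserve}, and put
\[
E=(1-1/h)^{\alpha'}\ge\eps\,e^{\eta\lambda/2}.
\]
Negligible quantities are thus $o(E)$. Let $j\le R$, $m=k-j$ and
$t=O(\log h)$. Under $U_j$, a given arrangement of exactly $t$ balls in the
reserve has probability
\begin{equation}\label{eq:reserve}
\frac{W_{m-t}}{W_m}\prod_{l=N-\alpha'}^{N-1}\frac{l}{m-t+l}
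=(1+\Ot(\beta))\,h^{-t}E .
\end{equation}

\emph{A reference policy.} Let $Q^1$ clear the top box and then search the
unit boxes in order. By Lemma~\ref{lem:extra}, it has the same cost as $Q^0$
against each $U_j$. Let $Q^2$ first search the unit boxes outside the reserve,
then the top box, and then the reserve, always in order. If the reserve is
nonempty, $Q^1$ and $Q^2$ clear the same boxes. Otherwise $Q^2$ loses at most
the number of non-reserve unit boxes from the last occupied one onward. Its
expected loss against $U_j$ is at most
\[
\sum_{l\ge0}\Pr(\text{the last $\alpha'+l$ unit boxes are empty})
\le2E\sum_{l\ge0}\Bigl(1-\frac1{h+1}\Bigr)^l=O(hE).
\]
Hence none of our policies improves on $Q^2$ against $\tilde p$ by more than
some $\Delta=O(hE)$.

Write $J=j_i$, $g=g_i$ and $L=L_i$. For $0\le t\le L$, let $P_t$ be the
$\tilde p$-mass of the placements with $J-t$ balls in the top box and $t$ in
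the reserve; we say that these have type $t$. The gap gives
$P_1=\dots=P_g=0$, and \eqref{eq:reserve} gives
\begin{equation}\label{eq:types}
P_0=(1+o(1))\,q_JE,\qquad
P_L=(1+o(1))\,q_{J-L}E\,\frac{\lambda^L}{L!}.
\end{equation}
We consider two changes to $Q^2$. Both apply only when exactly $J$ balls
remain after the non-reserve unit boxes have been cleared.

\emph{Probing the reserve.} If the first $J-g-1$ inspections of the top box
succeed, inspect the first $h^2$ reserve boxes until a ball is found. If one
is found, continue through the reserve before returning to the top box.
Otherwise resume $Q^2$. Under $\tilde p$ only types $0$ and $g+1$ are
affected. On type $0$ the loss is $h^2$. On type $g+1$ the Searcher gains
$c_0\ge1$ if a probed box is occupied, and her cost is otherwise unchanged.
The conditional probability of that gain is
\[
1-\prod_{l=0}^{g}\frac{\alpha'-h^2+l}{\alpha'+l}
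=(1+o(1))\frac{(g+1)h^2}{\alpha'} .
\]
The net gain is at most $\Delta$. With $P=P_0+\Delta/h^2=(q_J+o(1))E$, we
obtain
\begin{equation}\label{eq:probe}
P_{g+1}\le(1+o(1))\frac{\alpha'}{g+1}\,P .
\end{equation}

\emph{Searching the whole reserve.} Fix $1\le t\le L$. If the first $J-t$
inspections of the top box succeed, search the reserve before returning to the
top box. This gains $c_0$ on type $t$, and does not affect placements with
fewer top balls. On type $t'<t$ it loses at most the saving of $Q^2$ on the
reserve. By Lemmas~\ref{lem:extra} and~\ref{lem:urn}, that saving averages
$(\alpha'+t')/(t'+1)$. Therefore
\[
P_t\le M_t:=\Delta+\sum_{t'<t}\frac{\alpha'+t'}{t'+1}P_{t'},
\qquad\text{and so}\qquad
M_{t+1}\le\frac{\alpha'+2t+1}{t+1}\,M_t .
\]
We have $\Delta+\alpha'P_0\le\alpha'P$ and $g^2=o(\alpha')$, so
\eqref{eq:probe} gives
\[
M_{g+2}\le(1+o(1))\frac{(\alpha')^2P}{(g+1)(g+2)}.
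\]
Since $L=O(\log h)$, iteration yields
\[
P_L\le M_L\le(1+o(1))\frac{(\lambda h)^{L-g}\,g!}{L!}\,P .
\]
Substituting \eqref{eq:types} shows that
$q_J+o(1)\ge(1-o(1))\,q_{J-L}(\lambda h)^g/(g!\,h^L)$. The lemma follows from
\eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:uniform} and~\ref{lem:across} give $q_{j_i}\ge\mu_i-o(1)$ for
$i=0,\dots,r$ in turn. The $\mu_i$ sum to one, so $q_{j_i}\to\mu_i$ and the
remaining mass of $p$ tends to zero. By Lemma~\ref{lem:uniform},
\[
\dTV\Bigl(p,\sum_i\mu_iU_{j_i}\Bigr)\longrightarrow0,
\]
uniformly over all $p$ that guarantee $V-\eps/h$. Fix $h$ large enough. The
entries of the finite payoff matrix are continuous in the costs. Hence an
optimal strategy for any sufficiently close cost vector guarantees $V-\eps/h$
in the constructed game. This proves the last assertion.
\end{proof}

\section{Separation from product-form distributions}\label{sec:product}
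The logarithm of a product-form probability is affine on its support. We
choose $\mu$ so that no affine function can follow the logarithm of
$\nu=\sum_i\mu_iU_{j_i}$ on more than a small part of its mass.

We use the Kolmogorov--Rogozin inequality~\cite{Rogozin}. Fix a length, and
let $\mathcal Q(X)$ be the largest probability that a real random variable $X$
lies in a closed interval of that length. There is an absolute constant $C$
such that, for independent $X_1,\dots,X_m$,
\begin{equation}\label{eq:KR}
\mathcal Q(X_1+\dots+X_m)\le
C\Bigl(\sum_{l=1}^m\bigl(1-\mathcal Q(X_l)\bigr)\Bigr)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $M>216$ be an integer and let $G=\lceil\exp(M^3)\rceil$. Define $\mu$ by
listing its entries from $\mu_r$ down to $\mu_0$ in $M$ consecutive groups.
Group $b$ has $G^b$ entries, each equal to $1/(MG^b)$. Give entry $i$ the
\emph{time} $t=j_r-j_i$. For large $h$, distinct times differ by at least
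$j_1/2$. The times in group $b$ are at most $2j_1G^b$ and, if $b\ge2$, at
least $j_1G^{b-1}/2$.

We claim that, for large $h$, every restricted product-form distribution
$\psi$ satisfies
\begin{equation}\label{eq:overlap}
\sum_x\min\{\nu(x),\psi(x)\}=O(1/M),
\end{equation}
with an absolute constant. Write $\psi=e^\Lambda$ on its support, with
$\Lambda$ affine. The sum is at most
$2e^{-M}+\nu(|\Lambda-\log\nu|\le M)$.

Draw a placement from $U_{j_r}$. Move balls one at a time from the top box to
a unit box, chosen with probability proportional to one plus its content.
After $t$ moves the law is $U_{j_r-t}$, because
$(m+1)/((N+m)W_m)=1/W_{m+1}$. Except with probability $j_r^2/N=o(1)$, these
moves can be coupled with independent moves that all use the initial contents.
Also $W_{k-j}=(1+o(1))W_kh^{-j}$ for $j\le j_r$. Given the initial placement,
the value of $\Lambda-\log\nu$ at a time $t$ of group $b$ is then
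\[
y+X_t+b\log G+o(1),
\]
where $y$ is a constant and $X_t$ is a random walk with independent,
identically distributed steps and $X_0=0$. The error is uniform in $\Lambda$.
Say that an entry is \emph{matched} if $|y+X_t+b\log G|\le M+1$. It suffices
to show that the $\mu$-average probability of a match is $O(1/M)$, for every
$y$ and every such walk.

Define $\mathcal Q$ with intervals of length $2(M+1)$. Then $\mathcal Q(X_t)$
is nonincreasing in $t$. Let $t_*$ be the largest $t\le j_r$ with
$\mathcal Q(X_t)\ge1-1/M$. By \eqref{eq:KR}, an entry with $t\ge M^3(t_*+1)$
is matched with probability $O(1/M)$. Since $G>4M^3$, at most two groups
contain both a time above $t_*$ and a time below $M^3(t_*+1)$. Their mass is
at most $2/M$. It remains to treat the groups whose times are all at most
$t_*$, and we may assume $t_*>0$.

For $t\le t_*$ choose $v_t$ with $\Pr(|X_t-v_t|\le M+1)\ge1-1/M$. Three events
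of probability at least $1-1/M$ intersect, so
\[
|v_{t+t'}-v_t-v_{t'}|\le D:=3(M+1)\qquad(t+t'\le t_*).
\]
Put $u=v_{t_*}/t_*$ and $H=\max_{t\le t_*}|v_t-ut|$. Comparing $t$ with
$t_*-t$ gives some $t\le t_*/2$ with $|v_t-ut|\ge H-D$. Doubling that $t$
gives $H\ge2(H-D)-D$, so $H\le3D$. An entry can therefore be matched with
probability greater than $1/M$ only if
\begin{equation}\label{eq:line}
|y+ut+b\log G|\le11(M+1)\le12M .
\end{equation}
If $|u|j_1G^b\ge48M^2$, at most $1+G^b/M$ entries of group $b$ satisfy
\eqref{eq:line}. In each other group $|ut|\le96M^2$, so \eqref{eq:line} forces
$|y+b\log G|\le108M^2$. This holds for at most one $b$, because
$\log G>216M^2$. The claim \eqref{eq:overlap} follows.

For a mixture of $K$ restricted product forms, the sum in \eqref{eq:overlap}
is at most the sum of the corresponding quantities for its components. The
mixture is therefore at total variation distance $1-O(K/M)$ from $\nu$. Choose
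$M$ so that this is at least $1-\delta/2$. Then take $h$ large enough that
Theorem~\ref{thm:main} holds with accuracy $\delta/2$. The triangle inequality
completes the proof, on the whole neighbourhood given by that theorem.
\end{proof}

\section{Discussion and conclusions}
In the solutions of~\cite{LL,Kleiner}, the possible numbers of balls in the
most expensive box form an interval, and product weights suffice to make the
Searcher inspect that box first. In our games the Hider prefers to skip some
of these numbers. He must then balance placements on opposite sides of a gap,
and the correct ratio depends on its length. Since the gaps can be chosen
independently, so can the ratios.

This disproves the restricted product-form conjecture for the multi-look
search-cost game. By Theorem~\ref{thm:product}, no fixed number of product
forms describes optimal hiding in all instances, even approximately in total
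variation and with freely chosen weights. The contrast with the regret game
is sharp. There the full product form is always optimal~\cite{LL}, although
the two payoffs differ only by the linear term $c\cdot x$.

The results concern the shape of optimal strategies. The proof shows that
product-form hiding loses more than $\eps/h$ in the games constructed for
Theorem~\ref{thm:product}, but this is a very small amount, and product forms
may still approximate the value well. The construction is also asymptotic and
does not identify the smallest counterexample. It would be interesting to know
whether approximate universality persists when the number of boxes is fixed
and only the number of balls grows.

\end{document}
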